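# The Price of Ordering in Fee Markets for Parallel Execution

Claude

*Autonomous unpublished manuscript*

## Abstract

Fee markets for parallel execution have been designed for a scheduler that may run the transactions of a block in any order. Under first-come-first-served sequencing or fair ordering, the order is given, and the market can only decide which transactions to include. How much parallelism can this decision recover?

In this work, we determine the answer in the worst case, for a single block with exclusive locks. With $n$ threads and at most $k\ge 2$ storage keys per transaction, fixing the order can reduce the optimal welfare by a factor arbitrarily close to $n^{1-1/k}$. For fixed $k$ and growing $n$, this is tight, including the leading constant. In particular, there are queues of two-key transfers that could keep all $n$ threads busy, but from which no order-preserving mechanism obtains more than about $\sqrt n$ threads' worth of work. The exact bound uses very long queues, and we show that queues of polynomial length come arbitrarily close to the same exponent. On the positive side, a *sharded* gas computation mechanism, composed with a user-truthful auction, attains the optimal guarantee in expectation up to a factor of about two, for small transactions, large $n$, and demand that is independent of the random shard map.

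**Keywords:** blockchain, transaction fee mechanism, parallel execution, fair ordering, sharding

## 1 Introduction

A blockchain benefits from parallel execution only if its blocks can be parallelized, and the contents of its blocks are decided by the fee market. Acilan, Constantinescu, Heimbach and Wattenhofer [1] therefore proposed *gas computation mechanisms (GCMs)* that charge a transaction for the storage keys it locks as well as for its running time. Their blocks are sets, which the scheduler may execute in any order. They leave ordered blocks to future work.

If the block producer chooses the order, nothing is lost, since any schedule can be written down as an order. Often, however, the order is imposed. A sequencer may promise first-come-first-served processing, and fair-ordering protocols [16] remove the producer's discretion in order to limit front-running. The execution engine must then reproduce the outcome of the given order [11].

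A bad order can make a block sequential. Hay and Friedman [14] point out that transactions with key sets $\{x_1,x_2\},\{x_2,x_3\},\{x_3,x_4\},\dots$ must run one after another in this order, although two parallel steps suffice given enough threads. A fee market repairs this example easily: leave out every second transaction, and the rest run in parallel. One might hope that this always works, so that pricing out the right constant fraction of the demand restores parallelism.

We show that it does not. There are queues of two-key transfers, perfectly parallel as a set, in which *every* selection of at least half the transactions has speedup at most $2+\varepsilon$, however many threads are available. A speedup of about two is what one gets by splitting the keys into two shards and refusing all cross-shard transactions. On these queues, such crude sharding is essentially the best that any mechanism can do.

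**Our Contributions.** We consider one block, $n$ threads, and transactions that lock at most $k\ge2$ storage keys each.

- We determine the *price of ordering*, the worst-case ratio between the optimal welfare with and without reordering. It is at least $n^{1-1/k}$, and for fixed $k$ it is $(1+o(1))\,n^{1-1/k}$ (Theorem 3). The lower bound applies to every mechanism, even one that knows all values and has unlimited computing power.
- We show that the lower bound is robust. It survives reordering within a window of any fixed size, and $r$ priority tiers raise the worst-case speedup to at most $(rn)^{1/k}$ (Corollary 9). For fixed $k$ and $\alpha>0$, a loss of $n^{1-1/k-\alpha}$ already occurs for queues of length polynomial in $n$ (Theorem 10).
- We propose the *Sharded GCM*, which has the monotonicity, bundling and gas estimation properties of the Weighted Area GCM of [1], in non-strict form. For transactions of length at most $\varepsilon$ chosen independently of the shard map, it guarantees an expected $(1-\varepsilon)\lfloor n^{1/k}\rfloor/(2n)$ fraction of the unordered optimum under every order (Theorem 12). In contrast, a market-clearing posted price based on weighted area guarantees no speedup at all (Lemma 14).

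## 2 Model

We use the lock-based execution model of [1]. A transaction $\mathit{tx}\simeq(t,K)$ runs for time $t>0$ and holds exclusive locks on a set $K$ of storage keys, where $1\le|K|\le k$. It has a value $\mathrm{val}(\mathit{tx})\ge0$ to its user. Two transactions *conflict* if their key sets intersect. A *schedule* runs transactions on $n\ge2$ threads without preemption, so that conflicting transactions do not overlap. We normalize the execution time available to a block to $1$.

**Definition 1 (Queue).** A *queue* is a finite sequence $S$ of transactions. A schedule for $F\subseteq S$ is *order-preserving* if, for any two conflicting transactions in $F$, the earlier one in $S$ finishes before the later one starts. The set $F$ is *feasible* if it has a schedule of makespan at most $1$, and *order-feasible* if it has such a schedule that is order-preserving.

Transactions that are left out impose no constraints, and transactions that do not conflict may overtake each other freely. This only strengthens our negative results. Every feasible set $O$ satisfies

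$$\sum_{\mathit{tx}\in O}t(\mathit{tx})\le n,\qquad \sum_{\mathit{tx}\in O:\;x\in K(\mathit{tx})}t(\mathit{tx})\le 1\quad\text{for every key }x. \tag{1}$$

A *chain* is a subsequence in which consecutive transactions conflict. We write $\mathrm{depth}(F)$ for the largest number of transactions in a chain contained in $F$. If all transactions have length $t$, then every order-feasible set has depth at most $1/t$.

**Definition 2 (Price of Ordering).** The *welfare* of a set of transactions is its total value. Let $\mathrm{OPT}(S)$ and $\mathrm{OPT}_\prec(S)$ be the largest welfare of a feasible and of an order-feasible subset of $S$, respectively. The *price of ordering* $\mathrm{PoO}(n,k)$ is the supremum of $\mathrm{OPT}(S)/\mathrm{OPT}_\prec(S)$ over all queues with $\mathrm{OPT}(S)>0$.

As in [1], a fee market consists of a GCM, which assigns gas to transactions, and a *transaction fee mechanism (TFM)*, which decides on inclusion and on the price of gas. A GCM has *Easy Gas Estimation* if a transaction's gas does not depend on the rest of the block. Whatever the GCM and TFM, the resulting block must be order-feasible, so its welfare is at most $\mathrm{OPT}_\prec(S)$. Our main result is the following.

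**Theorem 3.** *For all $n,k\ge2$, we have $\mathrm{PoO}(n,k)\ge n^{1-1/k}$. For fixed $k\ge2$ and $n\to\infty$,*
$$\mathrm{PoO}(n,k)=(1+o(1))\,n^{1-1/k}.$$

The lower bound follows from Corollary 9, and the upper bound is Lemma 13.

## 3 Limits of Order-Preserving Execution

### 3.1 Nested Queues

We construct a queue in which the set of keys in use changes by one key at a time, at every time scale.

**Definition 4 (Nested Queue).** Fix integers $M,R\ge1$. For a set $V$ of at least $k$ keys, define a sequence $S(V)$ of equal-length transactions as follows.

- If $|V|=k$, then $S(V)$ consists of $R$ transactions with key set $V$.
- If $|V|>k$, then $S(V)$ consists of $M$ identical *rounds*. Each round is the concatenation of the sequences $S(V\setminus\{x\})$ for $x\in V$.

A *nested queue* on $m>k$ keys is a sequence $S(V)$ with $|V|=m$, where the top level may have any number of rounds that is at least $M$.

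We call the occurrences of the sequences $S(\cdot)$ *segments*. They form a tree, and we write $V_\sigma$ for the key set of a segment $\sigma$. By symmetry, all $k$-subsets of $V_\sigma$ occur equally often in $\sigma$, and also in each round of $\sigma$.

**Theorem 5.** *Let $S$ be a nested queue with $N$ transactions on $m$ keys. Every $F\subseteq S$ satisfies*
$$|F|\le \mathrm{depth}(F)^{1-1/k}\,N^{1/k}+\frac{2km^2}{M}\,N .$$

For large $M$, keeping a fraction $p$ of the queue thus leaves a chain of about $p^{k/(k-1)}N$ transactions or more. Sharding matches this bound. If we split a large key set into $g$ equal shards and keep the transactions that lie within a shard, we keep about $g^{1-k}N$ transactions, at depth at most about $g^{-k}N$.

### 3.2 Analysis of Nested Queues

Fix a non-empty $F\subseteq S$ and let $D=\mathrm{depth}(F)$. For $e\in F$, let the *step* $\theta(e)\in\{1,\dots,D\}$ be the length of the longest chain in $F$ that ends at $e$. Steps strictly increase along the transactions of $F$ that use any given key.

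It helps to picture each key as a pointer that moves forward through the queue. At step $\theta$, key $x$ points to the last $e\in F$ with $x\in K(e)$ and $\theta(e)\le\theta$, if there is one. Let $U_\sigma(\theta)\subseteq V_\sigma$ be the set of keys that point into $\sigma$ at step $\theta$. Three facts are immediate:

- **(F1)** For each key $x$, the steps $\theta$ with $x\in U_\sigma(\theta)$ form an interval.
- **(F2)** The sets $U_{\sigma'}(\theta)$, for the children $\sigma'$ of $\sigma$, are disjoint subsets of $U_\sigma(\theta)$.
- **(F3)** If $e\in F$ lies in $\sigma$, then $K(e)\subseteq U_\sigma(\theta(e))$.

Parallelism requires the pointers to be spread out, whereas a transaction requires $k$ particular pointers to meet. To quantify this tension, we give every transaction a *share* of its step. We show that the shares of each step sum to at most one, and that few transactions can have a small share.

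For $e\in F$ in a segment $\sigma$, write $U=U_\sigma(\theta(e))$. For any set $A$ with $U\subseteq A\subseteq V_\sigma$, define

$$\pi(e;\sigma,A):=\frac{|U|-1}{|A|-1}\cdot\pi(e;\sigma',U\cap V_{\sigma'}), \tag{2}$$

where $\sigma'$ is the child of $\sigma$ that contains $e$. If $\sigma$ is a leaf, the last factor is $1$. By (F2) and (F3), this is well defined and positive, as all sets involved have at least $k\ge2$ elements. The share of $e$ is $\pi(e):=\pi(e;S,V)$.

The first lemma is a form of Kraft's inequality.

**Lemma 6.** *For every step $\theta$, we have $\sum_{e\in F:\,\theta(e)=\theta}\pi(e)\le1$.*

*Proof.* Fix $\theta$ and drop it from the notation. Call a segment *active* if it contains a transaction of $F$ with step $\theta$. We show by induction that, for active $\sigma$ and $U_\sigma\subseteq A\subseteq V_\sigma$, the values $\pi(e;\sigma,A)$ of these transactions sum to at most $(|U_\sigma|-1)/(|A|-1)$.

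A leaf contains at most one such transaction, so the claim holds for leaves. For any other segment, by (2) and induction it suffices to show
$$\sum_{\text{active children }\sigma'}\frac{|U_{\sigma'}|-1}{|U_\sigma\cap V_{\sigma'}|-1}\le1 .$$
With one active child, this holds because $U_{\sigma'}\subseteq U_\sigma\cap V_{\sigma'}$. With two or more, the numerators sum to at most $|U_\sigma|-2$ by (F2). Each denominator is at least $|U_\sigma|-2$, because a child omits only one key. ∎

Call a round of $\sigma$ *steady for a key $x$* if $U_\sigma(\theta(e))$ is the same set for all $e\in F$ in that round that use $x$. Call $e\in F$ *steady* if every round containing $e$, at every level, is steady for every key of $e$.

**Lemma 7.** *At most $2km^2N/M$ transactions of $F$ are not steady.*

*Proof.* Fix a non-leaf segment $\sigma$ and a key $x$. By (F1), the set $U_\sigma(\theta)$ changes at most $2m$ times as $\theta$ increases. The transactions of $F$ that use $x$ occupy disjoint ranges of steps in different rounds. Hence at most $2m$ rounds of $\sigma$ are not steady for $x$. These rounds contain at most a $2m/M$ fraction of the transactions of $\sigma$ that use $x$. The segments of each level partition $S$, there are fewer than $m$ non-leaf levels, and each transaction has $k$ keys. Summing gives the claim. ∎

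During a steady round, the set of pointers in $\sigma$ cannot adapt to the key that a child omits. This yields the second inequality.

**Lemma 8.** *We have $\sum_{e\text{ steady}}\pi(e)^{-(k-1)}\le N$.*

*Proof.* Fix a key $x$. Let $\mu_\sigma$ be the number of times each $k$-subset of $V_\sigma$ occurs in $\sigma$. We claim that, whenever $x\in A\subseteq V_\sigma$,

$$\sum_{e}\pi(e;\sigma,A)^{-(k-1)}\le\binom{|A|-1}{k-1}\mu_\sigma, \tag{3}$$

where the sum ranges over the steady $e$ in $\sigma$ with $x\in K(e)$ and $U_\sigma(\theta(e))\subseteq A$. Note that the right-hand side counts the transactions of $\sigma$, whether in $F$ or not, that use $x$ and have all their keys in $A$.

For a leaf with a non-empty sum, we have $A=V_\sigma$ and every term equals $1$, so (3) holds. Now let $\sigma$ have $M'$ rounds, and consider a round that contributes to the sum. It is steady for $x$, so all its terms have the same set $U=U_\sigma(\theta(e))\subseteq A$, with $|U|\ge k$.

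Apply the induction hypothesis to each child $\sigma'$ in this round with $x\in V_{\sigma'}$, using the set $U\cap V_{\sigma'}$. The resulting bounds add up to the number of transactions of the round that use $x$ and have all their keys in $U$. This number is $\binom{|U|-1}{k-1}\mu_\sigma/M'$. By (2), the round contributes at most
$$\left(\frac{|A|-1}{|U|-1}\right)^{k-1}\binom{|U|-1}{k-1}\frac{\mu_\sigma}{M'}\;\le\;\binom{|A|-1}{k-1}\frac{\mu_\sigma}{M'},$$
since $\binom{a}{k-1}/a^{k-1}$ is non-decreasing for $a\ge k-1$. Summing over the rounds proves (3).

At the root, with $A=V$, the right-hand side of (3) is the number of transactions of $S$ that use $x$. Sum over $x$ and divide by $k$. ∎

*Proof of Theorem 5.* Let $F'$ be the set of steady transactions. By Hölder's inequality and Lemmas 6 and 8,
$$|F'|\le\Big(\sum_{e\in F'}\pi(e)\Big)^{1-1/k}\Big(\sum_{e\in F'}\pi(e)^{-(k-1)}\Big)^{1/k}\le D^{1-1/k}N^{1/k}.$$
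Lemma 7 bounds $|F\setminus F'|$. ∎

### 3.3 Consequences for Fee Markets

We now turn Theorem 5 into a welfare bound, and allow the market some power over the order as well. A *$(B,r)$-rearrangement* first permutes the queue so that no transaction moves by more than $B$ positions. It then assigns the transactions arbitrarily to $r$ priority tiers and lists the tiers one after another, keeping the order within each tier. The case $(B,r)=(0,1)$ leaves the queue unchanged.

**Corollary 9.** *Let $n,k\ge2$, $B\ge0$, $r\ge1$ and $\varepsilon>0$. There is a feasible queue of welfare $n$, whose transactions have $k$ keys, a common length $t\le\varepsilon$ and value $t$, such that after any $(B,r)$-rearrangement every order-feasible set has welfare at most $(rn)^{1/k}+\varepsilon$.*

*Proof.* Take a nested queue $S$ with $N$ transactions on $m=nk$ keys, and let $t=n/N$. Baranyai's theorem [6] states that the $k$-subsets of an $nk$-element set can be partitioned into classes of $n$ pairwise disjoint sets. Since all $k$-subsets occur equally often, $S$ can be executed in $N/n$ parallel steps. It is therefore feasible.

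Let $F$ be order-feasible after a rearrangement, so that its depth is at most $N/n$. Discard from $F$ any transaction among the first $B$ or last $B$ of its leaf. This removes at most $2BN/R$ transactions. Remaining transactions from different leaves were more than $2B$ positions apart, so the permutation preserves their relative order. Transactions within a leaf are interchangeable.

Thus each tier of the remaining set is a copy of a subsequence of $S$. The whole remaining set is a copy of a subsequence of $r$ consecutive copies of $S$, which form a nested queue of length $rN$. By Theorem 5,
$$t\,|F|\le (rn)^{1/k}+n\left(\frac{2B}{R}+\frac{2km^2r}{M}\right).$$
Choosing $R$ and $M$ large completes the proof. ∎

With $(B,r)=(0,1)$, this proves the lower bound in Theorem 3. It also shows that guaranteeing a fraction $c$ of the unordered optimum requires at least $c^kn^{k-1}$ tiers.

Nested queues have super-exponential length, so one may suspect that the loss disappears for shorter queues. It does not.

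**Theorem 10.** *For every $k\ge2$ and $\alpha>0$, there is a constant $C$ such that the following holds for all sufficiently large $n$. There is a feasible queue of $N\le n^C$ equal-length transactions, with $k$ keys each, in which every order-feasible set has at most $n^{1/k-1+\alpha}N$ transactions.*

The proof is in Appendix A. There, a child omits a small constant fraction of the keys, and a segment has only constantly many rounds. The arguments for Lemmas 6 and 7 both fail in this setting, and we replace them by an argument that reweights the keys adaptively.

## 4 The Sharded GCM

We next propose a mechanism that matches the lower bound up to a constant factor without looking at the order. Its public parameter is a *shard map* $\varphi$ from the storage keys to $\{1,\dots,g\}$, where $g=\lfloor n^{1/k}\rfloor$. A transaction is *local to shard $i$* if $\varphi$ maps all its keys to $i$.

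**Definition 11 (Sharded GCM).** For $\mathit{tx}\simeq(t,K)$, the *Sharded* GCM sets
$$\mathsf{gas}^{\varphi}(\mathit{tx}):=\begin{cases}t&\text{if }\mathit{tx}\text{ is local to some shard},\\ \infty&\text{otherwise,}\end{cases}$$
where infinite gas means that the transaction cannot be included in this block.

This GCM has Easy Gas Estimation and is computable in polynomial time given $\varphi$. Gas is positive and does not decrease when $t$ or $K$ grows. If the concatenation $(t_1+t_2,K_1\cup K_2)$ of two transactions is local, then so are both parts, so concatenating never saves gas. Thus the Storage Key-Time Monotonicity, Set Inclusion and Transaction Bundling properties of [1] hold.

As the TFM, we run the standard greedy knapsack auction (see [2]) in each shard. Sort the local transactions by bid per unit of gas, with a fixed tie-breaking rule, and include the longest prefix with total gas at most $1$. Each included transaction pays, per unit of gas, the bid of the first excluded one, or zero if there is none. This is its threshold bid, so bidding truthfully is a dominant strategy for each user.

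Bids affect only inclusion. Each shard runs on its own thread in queue order, so the block is order-feasible under every order.

**Theorem 12.** *Fix a set $S$ of transactions of length at most $\varepsilon$, together with their values, and assign the keys to shards independently and uniformly at random. With truthful bids, the Sharded GCM with the above TFM has expected welfare at least*
$$(1-\varepsilon)\,\frac{\lfloor n^{1/k}\rfloor}{2n}\,\mathrm{OPT}(S).$$
*This holds even if the order is chosen after seeing the shard map.*

*Proof.* Let $O$ be an optimal feasible set and fix a shard $i$. For $e\in O$, let $E_e$ be the event that $e$ is local to $i$, and define
$$y_e:=\frac{g^{|K(e)|}}{n}\,\mathbf 1[E_e],\qquad Y:=\sum_{e\in O}t(e)\,y_e .$$
Then $0\le y_e\le1$ and $\mathbb E[y_e]=1/n$. The numbers $y_e/\max(1,Y)$ form a fractional solution to the knapsack problem of shard $i$. The greedy prefix either contains all local transactions or uses more than $1-\varepsilon$ gas. It therefore has at least $1-\varepsilon$ times the value of any fractional solution.

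By convexity, $g^a/n\le a/k+1/n$ for $0\le a\le k$. Together with (1), this gives
$$\mathbb E[Y\mid E_e]=\sum_{f\in O}t(f)\,\frac{g^{|K(e)\cap K(f)|}}{n}\le\sum_{f\in O}t(f)\left(\frac{|K(e)\cap K(f)|}{k}+\frac1n\right)\le2. \tag{4}$$
Since $1/\max(1,Y)\ge1-Y/4$, we obtain $\mathbb E[y_e/\max(1,Y)]\ge1/(2n)$. Multiply by $\mathrm{val}(e)$ and sum over $e\in O$ and over the $g$ shards. ∎

For large $n$, the factor of two is caused by individual key sets that carry a substantial load. Treating these separately removes it and completes the proof of Theorem 3. The details are in Appendix B.

**Lemma 13.** *For fixed $k\ge2$ and $n\to\infty$, we have $\mathrm{PoO}(n,k)\le(1+o(1))\,n^{1-1/k}$, with no restriction on transaction lengths or values.*

## 5 Analysis of Posted Fees

A GCM with Easy Gas Estimation, multiplied by a base fee, gives a *posted fee* $f(t,K)$. The fee *admits* the transactions whose value is at least their fee. It *clears* a queue if the admitted set is order-feasible. This is the analogue of the regime in which EIP-1559 needs no auction for tips [19].

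The Weighted Area GCM of [1] charges $t\,(1+\sum_{x\in K}w_x)$ gas, for public weights $w_x>0$. Under a fixed order, it cannot guarantee more than a single thread delivers.

**Lemma 14.** *For all $n,k\ge2$, there is a feasible set of welfare $n$ with the following property. For any weights and base fee, the set has an order in which the Weighted Area fee either fails to clear or yields welfare at most $1$.*

*Proof.* Take $R\ge\binom{nk}{k}$ copies of every $k$-subset of $nk$ keys, with equal lengths summing to $n$ and values equal to lengths. This set is feasible by Baranyai's theorem.

The admitted key sets are those whose total weight is at most some threshold. Let $K_0$ consist of the $k$ lightest keys. If $K\ne K_0$ is admitted, exchange a key of $K\setminus K_0$ for a key of $K_0\setminus K$. The new set is admitted, intersects $K$ because $k\ge2$, and is closer to $K_0$. Hence the intersection graph of the admitted key sets is connected.

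A depth-first tour of a spanning tree visits each admitted key set at most $R$ times. List transactions along this tour, place the spare copies of each key set next to its first visit, and append the transactions that are not admitted. The admitted transactions now form one chain. If they are order-feasible, their total length, and hence their welfare, is at most $1$. ∎

Every posted fee also suffers a loss of order $n^{1-1/k}$ against a benchmark that must itself respect the order.

**Lemma 15.** *For all $n,k\ge2$ and $\varepsilon>0$, there is a queue with $\mathrm{OPT}_\prec=n$ on which every clearing posted fee has welfare at most $2(n^{1/k}+\varepsilon)$.*

*Proof.* Take the queue of Corollary 9 for $(B,r)=(0,1)$. Append a second copy of its transactions, sorted by their start times in a schedule of makespan $1$. The second half is order-feasible and has welfare $n$, which is optimal by (1). A posted fee admits equally many transactions from both halves. If it clears, those in the first half have welfare at most $n^{1/k}+\varepsilon$. ∎

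## 6 Towards a Fee Market for Ordered Blocks

Our results leave a protocol designer who wants worst-case guarantees with a choice.

The first option is to keep the imposed order. Then the best guarantee is a speedup of about $n^{1/k}$ on demand that could use all $n$ threads, and the Sharded GCM achieves it up to a constant factor. Refusing cross-shard transactions is drastic, and typical demand may allow much more. Theorem 3 says that no refinement of gas can improve on it substantially in the worst case.

The second option is to give up control over the order. By Corollary 9, a fixed reordering window or a few priority tiers do not suffice. A random shuffle of the whole block does, by a standard count (compare [8]). Suppose that $N$ equal-length transactions can be scheduled in $L$ steps. Each conflicts with at most $kL$ others, so a uniformly random order has at most $N(kL)^{\ell-1}/\ell!$ chains of length $\ell$ in expectation. With high probability the depth is $O(kL+\log N)$, and list scheduling [12] then takes $O(kL+\log N)$ steps. Random ordering and first-come-first-served ordering both restrain the block producer, but their worst-case costs for parallel execution are very different.

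## 7 Related Work

### 7.1 Transaction Fee Mechanisms

Roughgarden [19] introduced the framework for TFM design. Welfare guarantees for EIP-1559 and its multidimensional variants are studied in [3, 5, 7], under capacity constraints that do not depend on the order. Our execution model and the notion of a GCM are due to Acilan et al. [1]. Wadhwa et al. [21] study parallel fee mechanisms under execution uncertainty and bound the worst-case performance of particular greedy and random policies. Our lower bound concerns the optimal selection, and hence all policies that respect the given order.

### 7.2 Ordered Parallel Execution

The closest works compare ordered and unordered execution. Hay and Friedman [14] show that the consensus order can serialize a highly parallel block, when all its transactions must be executed. Karmegam, Kiffer and Fernández Anta [15] study scheduling a fixed ordered block and constructing an unordered block as two separate problems. Selecting from an ordered queue lies between the two.

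Pugatsov, Ileri and Decouchant [18] find experimentally that fair ordering reduces validator profit by 50% to 60% under heavy congestion. In their model, deferring a transaction also defers all later conflicting ones. This constraint is stronger than ours, so our lower bounds apply to their single-block problem too. To our knowledge, the worst-case loss under optimal selection had not been determined before.

Assigning keys to shards by hashing is standard, as is the observation that most transactions then cross shards [17]. What we add is that this loss is unavoidable for worst-case orders, even with shared memory.

### 7.3 Long Paths in Ordered Graphs

Theorem 5 is related in spirit to depth-robust graphs [10], which retain long paths after vertex deletions, and to Valiant's depth reduction [20]. Those results concern sparse directed graphs. Our graphs are instead generated by $k$ locks per vertex, and deleting a transaction does not separate the earlier users of a key from the later ones. For $k=2$, a queue is an edge-ordered multigraph. Work on monotone paths in edge-ordered graphs [9, 13] seeks paths that exist under every order, whereas we construct one order under which every dense subgraph has a long chain. The reweighting in Appendix A is an instance of the multiplicative weights method [4].

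## 8 Conclusion

We determined how much of the benefit of parallel execution a fee market can secure when it controls inclusion but not order. For fixed $k$, the worst-case loss is $(1+o(1))\,n^{1-1/k}$, and a simple sharded mechanism matches it up to a constant factor for small transactions.

Two questions remain. The constant $C$ in Theorem 10 is large, and we do not know the price of ordering as a function of the queue length. We also do not know how closely a GCM that may depend on the *preceding* transactions can approach the ordered optimum. Lemma 15 does not apply to such mechanisms.

## A Proofs Omitted From Section 3

We prove Theorem 10. Hidden constants may depend on $k$ and $\alpha$, and $n$ is sufficiently large.

### A.1 The Queue

Let $\eta=\min(1/20,\alpha/11)$. Choose an integer $b\ge\max(12/\eta^6,\,k/\eta)$ so large that $\delta:=1/b$ satisfies $3(3\delta)^\eta\le\eta$. Set
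$$\beta=\delta/\eta^2,\quad M=\lceil3b/\eta\rceil,\quad s=b^2+1,\quad h=\lfloor(1-1/k)\,b\ln n\rfloor,\quad q=n(1-\delta)^h .$$
Then $\beta\le\eta$, $\;\tfrac13\ln n\le\delta h\le\ln n$, and
$$n^{1/k-\delta}\le q\le ne^{-\delta h}\le2n^{1/k}.$$

Take $n$ keys and give each key $x$ a label $(x_1,\dots,x_h)\in[b]^h$, where $[b]=\{1,\dots,b\}$.

**Lemma 16.** *The labels can be chosen so that:*

- **(L1)** *For every $c\in[b]^h$, the number of keys with $x_j\ne c_j$ for all $j$ lies in $[q/2,2q]$.*
- **(L2)** *For all $\Lambda_1,\dots,\Lambda_h\subseteq[b]$, fewer than $s$ keys satisfy $\sum_j\big(\mathbf 1[x_j\in\Lambda_j]-\delta|\Lambda_j|\big)<-\eta^3h/2$.*

*Proof.* Choose the labels independently and uniformly. The count in (L1) has mean $q=n^{\Omega(1)}$, and there are polynomially many $c$. By the Chernoff bound, (L1) holds with probability $1-o(1)$.

For fixed sets $\Lambda_j$, Hoeffding's inequality shows that a key satisfies the inequality in (L2) with probability at most $e^{-\eta^6h/2}\le n^{-2}$. The probability that $s$ keys do so is at most $n^{-s}$. There are $2^{bh}\le n^{b^2}$ choices of the sets, so (L2) fails with probability at most $1/n$. ∎

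The root segment has level $0$ and contains all keys. A segment of level $j-1<h$ consists of $M$ rounds, each listing $b$ children with *indices* $1,\dots,b$. The child with index $c$ keeps those keys of its parent for which $x_j\ne c$. A segment of level $h$ is a leaf and lists every $k$-subset of its keys once.

There are $Q=(Mb)^h=n^{O(1)}$ leaves. By (L1), each has $\Theta(q^k)$ transactions, so $N=\Theta(Qq^k)=n^{O(1)}$. Each key belongs to exactly $Qq/n$ leaves, and hence to $O(N/n)$ transactions.

Ignoring the order, repeatedly run a maximal set of at most $n$ pairwise non-conflicting remaining transactions. A transaction waits only when all threads are busy or one of its keys is in use. This takes $L=O(N/n)$ steps. Give every transaction length $1/L$, so that the queue is feasible.

Fix a non-empty order-feasible set $F$. Its depth is $D\le L$. Define $\theta(e)$ and $U_\sigma(\theta)$ as in Section 3.2. Facts (F1)–(F3) continue to hold.

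### A.2 Frames and Windows

Consider a triple $(\sigma,J,\omega)$ consisting of a segment, an interval of steps and positive weights on the keys. Its *population* is $P(\sigma,J)=\bigcup_{\theta\in J}U_\sigma(\theta)$, and its *mass* is the total weight $\omega(P(\sigma,J))$. It is *stable* if $\omega(U_\sigma(\theta))\ge(1-\delta)\,\omega(P(\sigma,J))$ for all $\theta\in J$.

**Lemma 17.** *For any triple $(\sigma,J,\omega)$ of mass $Y$, the interval $J$ can be partitioned into intervals $J_i$ such that the triples $(\sigma,J_i,\omega)$ are stable and their masses sum to at most $3bY$.*

*Proof.* A single step is stable. Going from left to right, extend each $J_i$ until adding the next step would destroy stability.

For any $J_i$ except the last, let $J_i^+$ include this next step. Then for some $\theta\in J_i^+$, the set $P(\sigma,J_i^+)\setminus U_\sigma(\theta)$ has weight more than $\delta\,\omega(P(\sigma,J_i))$. Each key in this set enters or leaves $\sigma$ between two consecutive steps of $J_i^+$. Different intervals $J_i^+$ share no pair of consecutive steps, and by (F1) each key enters at most once and leaves at most once. So these intervals have total mass at most $2Y/\delta=2bY$. The last interval has mass at most $Y$. ∎

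We now define triples called *frames* and *windows*, from the root downwards. The root frame consists of the whole queue, the interval $\{1,\dots,D\}$ and unit weights. Each frame is cut into windows by Lemma 17.

Let $(\sigma,J,\omega)$ be a window of level $j-1<h$, with population $P$ and mass $Z$. Call an index $c$ *light* if the keys of $P$ with $x_j=c$ have total weight less than $(1-\eta)\delta Z$, and let $\Lambda$ be the set of light indices. The window produces one frame $(\sigma',J,\omega')$ for each child $\sigma'$ of $\sigma$, as follows.

- If $|\Lambda|\le\eta b$, set $\omega'=\omega$, and *mark* the frames of the children with a light index.
- If $|\Lambda|>\eta b$, mark nothing, and set $\omega'(x)=\omega(x)\big(1+\beta(\mathbf 1[x_j\in\Lambda]-\delta|\Lambda|)\big)$.

In the second case, $\omega'(P)\le(1-\beta\eta\delta|\Lambda|)Z\le(1-\delta)Z$. In the first case, the child of an unmarked frame omits keys of $P$ with total weight at least $(1-\eta)\delta Z$. Writing $\rho=1-(1-\eta)\delta$, we have in both cases:

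$$\omega'(P)\le Z,\quad\text{and every unmarked frame produced has mass at most }\rho Z. \tag{5}$$

For every segment, the intervals of its windows partition $\{1,\dots,D\}$. The *mark count* of a frame, and of its windows, is the number of marked frames among itself and its ancestors.

**Lemma 18.** *In every leaf frame, all but at most $s$ keys have weight at least $n^{-\eta}$.*

*Proof.* We have $\omega(x)=\prod_j(1+\beta\xi_j)$ with $\xi_j=\mathbf 1[x_j\in\Lambda_j]-\delta|\Lambda_j|$. Here the sets $\Lambda_j$ depend only on the frame, and we take $\Lambda_j=\varnothing$ where the weights were unchanged. Use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. By (L2), all but at most $s$ keys satisfy
$$\ln\omega(x)\ge-\beta\eta^3h/2-\beta^2h=-\delta h\,(\eta/2+\delta/\eta^4)\ge-\eta\ln n .\qquad∎$$

**Lemma 19.** *At most $Q/n$ leaves have a frame with mass at least $n^{-\eta}$ and mark count above $6\eta h$.*

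*Proof.* Let $\Phi_j$ be the sum, over the frames of level $j$, of the mass times $2^{\text{mark count}}$. Then $\Phi_0\le n$. We claim that $\Phi_j\le e^{3\eta}Mb\,\Phi_{j-1}$.

Consider a frame $(\sigma,J,\omega)$ of level $j-1$ and mass $Y$. Let $\nu_x$ be the number of its windows whose population contains $x$. By Lemma 17, $\sum_x\omega(x)\nu_x\le3bY$.

During the $i$-th of these $\nu_x$ windows, let the children of $\sigma$ that $x$ visits span a range of $\ell_i$ consecutive children. Since $x$ only moves forward, $\sum_i\ell_i\le Mb+\nu_x$. Indices repeat with period $b$, so at most $\eta(\ell_i+b)$ of the frames produced for the $i$-th range are marked. Counting marked frames twice, the number of produced frames whose population contains $x$ is therefore at most
$$(1+\eta)(Mb+\nu_x)+\eta b\,\nu_x\le(1+\eta)Mb+b\,\nu_x .$$
In each of them, $x$ has weight at most $(1+\eta)\omega(x)$. Summing over $x\in P(\sigma,J)$ gives at most
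$$(1+\eta)\big((1+\eta)Mb+3b^2\big)Y\le(1+\eta)(1+2\eta)MbY\le e^{3\eta}MbY,$$
which proves the claim.

Thus $\Phi_h\le ne^{3\eta h}Q$, and the number of frames in the statement is at most
$$n^{1+\eta}e^{3\eta h}2^{-6\eta h}Q\le n^2e^{-\eta h}Q\le Q/n .\qquad∎$$

### A.3 Counting the Included Transactions

Call a leaf $\lambda$ *crowded at step $\theta$* if $|U_\lambda(\theta)|\ge2s$. By Lemma 18, its window containing $\theta$ then has mass

$$Z_\lambda\ge n^{-\eta}\,|U_\lambda(\theta)|/2\ge n^{-\eta}. \tag{6}$$

Call $\lambda$ *regular at step $\theta$* if, in addition, this window has mark count at most $6\eta h$.

**Lemma 20.** *For every step $\theta$, the leaves that are regular at $\theta$ satisfy $\sum_\lambda|U_\lambda(\theta)|\le4n^{1/k+10\eta}$.*

*Proof.* For each segment $\sigma$, let $Z_\sigma$ be the mass of its window containing $\theta$. We ignore segments with $Z_\sigma=0$, whose descendants also have mass zero. For a child $\sigma'$ of $\sigma$, set $y_{\sigma'}=Z_{\sigma'}/Z_\sigma$ if its frame containing $\theta$ is marked, and $y_{\sigma'}=Z_{\sigma'}/(\rho Z_\sigma)$ otherwise.

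By (5), $y_{\sigma'}\le1$. By stability, (F2) and (5), we have $\sum_{\sigma'}Z_{\sigma'}\le Z_\sigma/(1-\delta)$. Hence $\sum_{\sigma'}y_{\sigma'}\le(1-\delta)^{-2}\le1+3\delta$. Under these two constraints, convexity gives
$$\sum_{\sigma'}y_{\sigma'}^{1+\eta}\le1+(3\delta)^{1+\eta}.$$
Let $\Pi_\lambda$ be the product of the values $y$ on the path from the root to $\lambda$. Applying the last inequality at each level,
$$\sum_\lambda\Pi_\lambda^{1+\eta}\le\exp\!\big(h(3\delta)^{1+\eta}\big)\le n^{3(3\delta)^\eta}\le n^\eta .$$

For a regular leaf with mark count $a\le6\eta h$, the product telescopes to $\Pi_\lambda=Z_\lambda/(Z_{\mathrm{root}}\,\rho^{h-a})$, and
$$Z_{\mathrm{root}}\,\rho^{h-a}\le ne^{-(1-7\eta)\delta h}\le G:=2n^{1/k+7\eta}.$$
So $\Pi_\lambda\ge Z_\lambda/G$, which is at least $1/n$ by (6). It follows that $Z_\lambda/G\le\Pi_\lambda\le n^\eta\,\Pi_\lambda^{1+\eta}$. Summing over the regular leaves gives $\sum_\lambda Z_\lambda\le Gn^{2\eta}$, and (6) yields the claim. ∎

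*Proof of Theorem 10.* We split the transactions $e\in F$ by the status of their leaf $\lambda$ at step $\theta(e)$.

*Not crowded.* By (F1) and (L1), the set $U_\lambda(\theta)$ takes at most $4q+1$ values. Each value with fewer than $2s$ keys contains at most $(2s)^k$ sets of size $k$. By (F3), there are $O(q)$ such transactions per leaf. Their total is $O(Nq^{1-k})=O(Nn^{1/k-1+\eta})$.

*Crowded but not regular.* By (6) and Lemma 19, these transactions lie in at most $Q/n$ leaves. There are $O(N/n)$ of them.

*Regular.* Transactions with the same step have disjoint key sets. By (F3) and Lemma 20, each step has at most $4n^{1/k+10\eta}$ such transactions, and there are $D=O(N/n)$ steps.

Altogether, $|F|=O(Nn^{1/k-1+10\eta})$. Since $\alpha\ge11\eta$, this is at most $n^{1/k-1+\alpha}N$ for large $n$. ∎

## B Proofs Omitted From Section 4

*Proof of Lemma 13.* Let $O$ be an optimal feasible subset of a queue, and put $\tau=n^{-1/8}$ and $g=\lfloor n^{1/k}\rfloor$. Call a key set $K$ *heavy* if the transactions of $O$ with key set exactly $K$ have total length at least $\tau$. Let $W_1$ be the value of the transactions of $O$ with a heavy key set. Let $O'$ consist of the others, and let $W_2$ be its value.

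*Heavy key sets.* By (1), there are at most $n/\tau$ heavy sets, and each intersects at most $k/\tau$ heavy sets, itself included. Repeatedly pick the heavy set whose transactions have the largest total value, and remove all sets that intersect it. This yields pairwise disjoint sets of total value at least $\tau W_1/k$. The best $n$ of them, or all if there are fewer, retain at least a $\tau$ fraction of that value. The transactions of each chosen set fit on one thread in queue order. Hence $\mathrm{OPT}_\prec\ge\tau^2W_1/k$.

*The remaining transactions.* Choose a random shard map, fix a shard, and define $E_e$, $y_e$ and $Y$ as in the proof of Theorem 12, with $O'$ in place of $O$. For $e\in O'$, write $Y=Y_e+Y_e'$, where $Y_e$ collects the terms whose key sets intersect $K(e)$.

Let $\zeta=\tau+k/g$. If $|K(e)\cap K(f)|=k$, then $K(f)=K(e)$, and this set is not heavy. The computation in (4), together with (1), therefore gives
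$$\mathbb E[Y_e\mid E_e]\le\tau+k\,g^{k-1}/n\le\zeta .$$
Terms with disjoint key sets are independent, so
$$\mathrm{Var}(Y)\le\sum_{e\in O'}t(e)\,\mathbb E[y_eY_e]=\sum_{e\in O'}\frac{t(e)}n\,\mathbb E[Y_e\mid E_e]\le\zeta .$$
As $\mathbb E[Y]\le1$, we get $\mathbb E[(Y-1)^+]\le\sqrt\zeta$. The variable $Y_e'$ is independent of $E_e$ and at most $Y$. Consequently,
$$\mathbb E[(Y-1)^+\mid E_e]\le\mathbb E[Y_e\mid E_e]+\mathbb E[(Y_e'-1)^+]\le\zeta+\sqrt\zeta .$$
Since $1/\max(1,Y)\ge1-(Y-1)^+$, the fractional solution $y_e/\max(1,Y)$ has expected value at least $(1-\zeta-\sqrt\zeta)W_2/n$. Transactions in $O'$ have length less than $\tau$, so the greedy prefix among those local to the shard loses at most a factor of $1-\tau$. Summing over the shards,
$$\mathrm{OPT}_\prec\ge(1-\tau)(1-\zeta-\sqrt\zeta)\,\frac gn\,W_2=(1-o(1))\,n^{1/k-1}W_2 .$$

Combining the two bounds,
$$\mathrm{OPT}=W_1+W_2\le\big(kn^{1/4}+(1+o(1))\,n^{1-1/k}\big)\,\mathrm{OPT}_\prec .$$
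The first term is negligible because $1-1/k\ge1/2$. ∎
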